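# Deterministic Revenue Monotone Mechanisms for Advertising and Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism satisfies Revenue Monotonicity (RM) if its revenue never falls when a bidder joins or raises a bid. The Price of Revenue Monotonicity (PoRM) is the factor of social welfare that a truthful mechanism gives up for this property. Goel, Hajiaghayi and Khani lowered this price for advertising auctions by randomizing and requiring RM only in expectation. We study what is possible without randomization.

For every downward-closed single-parameter environment with at most $r$ winners, we construct a deterministic truthful RM mechanism whose revenue, and hence welfare, is at least $(\mathrm{OPT}-\mathrm{OPT}_s)/O(\log r)$. Here $\mathrm{OPT}_s$ is the best welfare of a feasible set of at most $s=O(\log^2 r)$ bidders. The ratio is therefore logarithmic unless a few bidders can supply most of the optimal welfare. This mechanism is not computationally efficient.

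For auctions of $k$ identical items with public demands, with one or many groups of bidders, we show that the deterministic PoRM is $\Theta(\log k)$. Here there is no additive loss and the mechanism runs in polynomial time. The previous upper bound was $O(\log^2 k)$, and the previous lower bound needed two extra axioms.

Finally, for $n$ unit-demand bidders and $m$ items, the deterministic PoRM is exactly $\min(n,m)$ when RM covers every pointwise increase of the valuations. The same holds for every larger class of monotone valuations.

## 1 Introduction

An advertising platform works to attract more advertisers and higher bids, and it expects its revenue to respond. The Vickrey–Clarke–Groves (VCG) mechanism does not meet this expectation [3]. Suppose a 30-second ad and a 15-second ad each bid 10 for a 30-second break. VCG collects 10. If a second 15-second ad arrives and bids 10, VCG collects nothing.

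Goel and Khani [10] proposed to require Revenue Monotonicity (RM) along with Incentive Compatibility (IC). They measured the cost by the Price of Revenue Monotonicity (PoRM), the worst-case ratio between the optimal welfare and the welfare of the mechanism. They studied the Combinatorial Auction with Identical Items (CAII), in which each bidder wants a publicly known number of $k$ identical items. They gave a deterministic mechanism with PoRM $O(\log^2 k)$. They also proved a lower bound of $\ln k$ for deterministic mechanisms that satisfy anonymity and independence of irrelevant alternatives.

Goel, Hajiaghayi and Khani [9] turned to randomization. They obtained PoRM $3$ for CAII. For the multi-group version (MCAII), where all winners must come from one group, they obtained $O(\log k)$. Their definition asks only that expected revenue be monotone.

These results leave two questions. The first is whether RM is compatible with good welfare beyond a few special constraints. The second is when randomization is needed. Determinism matters here because a deterministic RM mechanism gives the seller the guarantee in every single auction.

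Our main result is a deterministic IC and RM mechanism for *every* downward-closed single-parameter environment. This includes combinatorial auctions with known single-minded bidders. The mechanism loses a logarithmic factor, plus the value of polylogarithmically many bidders. We do not know whether the additive loss can be removed in general.

For CAII and MCAII we do remove it, and we determine the deterministic PoRM up to a constant factor. We then show that nothing similar holds for unit-demand bidders. If revenue must not fall when any of their item values rises, the best deterministic mechanism sells all items as one bundle.

## 2 Related Works

The closest works are [9,10]. Our MCAII mechanism uses their idea of letting groups compete through the largest revenue that each could raise. Rastegari, Condon and Leyton-Brown [18] show that weakly maximal deterministic mechanisms for known single-minded bidders can gain revenue when a bidder is dropped. In [17] they obtain monotone randomized mechanisms, without a welfare guarantee. Their notion concerns only the set of participants, so it is weaker than the one used here. Dughmi, Roughgarden and Sundararajan [7] relate the monotonicity of VCG to matroids.

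For multi-parameter bidders, Hartline [13] shows that revenue from Walrasian prices can be non-monotone even in matching markets. Our Theorem 3 shows that, in such markets, non-monotonicity affects every deterministic IC mechanism with a nontrivial welfare ratio. Ben-Moshe, Hart and Nisan [4] study the revenue of monotone mechanisms for a single buyer.

Our tools come from prior-free auctions. Collecting a target in equal shares is due to Moulin and Shenker [15], and it is combined with random partitions in [8,12]. Aggarwal et al. [1] derandomize digital-goods auctions with an additive loss in the highest bid. Ben-Zwi, Newman and Wolfovitz [5] do so with the Lovász Local Lemma, and we borrow that idea. These derandomizations preserve revenue approximately, whereas we must prescribe it exactly.

Christodoulou, Gkatzelis and Schoepflin [6] give a deterministic clock auction with a logarithmic welfare ratio for downward-closed environments, without requiring RM. The equal-revenue argument in Section 6 is standard [12], and it was applied to text and image ads in [11].

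## 3 Our Results and Overview of Techniques

Let $\mathrm{OPT}(v)$ be the maximum welfare at bid profile $v$. Let $\mathrm{OPT}_s(v)$ be the maximum welfare of a feasible set of at most $s$ bidders. Write $H_k=\sum_{j\le k}1/j$.

**Theorem 1.** *Consider a downward-closed single-parameter environment whose feasible sets have at most $r$ bidders, where $r\ge2$. There are a number $s=O(\log^2 r)$ and a deterministic IC and RM mechanism such that, for every profile $v$,*
$$\mathrm{Welfare}(v)\ \ge\ \mathrm{Rev}(v)\ \ge\ \frac{\mathrm{OPT}(v)-\mathrm{OPT}_s(v)}{2^{16}\ln r}.$$

The mechanism uses a fixed order of the bidders and exponentially large tables. We have not optimized the constants. A single three-way random choice removes the additive loss.

**Corollary 1.** *In every such environment there are three deterministic IC and RM mechanisms whose average welfare is at least $\mathrm{OPT}(v)/O(\log r)$ on every profile.*

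**Theorem 2.** *MCAII with public demands has a deterministic polynomial-time IC and RM mechanism with PoRM at most $H_{2k}+4\lceil\log_2k\rceil+4$. Every deterministic IC and RM mechanism has PoRM at least $H_k-4H_k^{1/3}$, already for CAII with demands $1$ and $k$.*

For the last result, a mechanism is *$\beta$-RM* if a pointwise increase of the valuations reduces its revenue by a factor of at most $\beta$. Thus RM is the case $\beta=1$.

**Theorem 3.** *Consider $n\ge2$ bidders and $m$ items, with any class of monotone valuations that contains the unit-demand valuations. A deterministic IC and $\beta$-RM mechanism with finite welfare ratio $\alpha$ has at most $\beta$ winners whenever its revenue is positive. Moreover, $\alpha\beta\ge\min(n,m)$, and the deterministic PoRM is exactly $\min(n,m)$. The same holds for CAII with private demands and $m=k$, where lowering a demand is a pointwise increase.*

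To explain Theorem 1, we begin with an approach that fails. Compute the best revenue from a single price, round it down, and collect a fixed fraction of it in equal shares. The target is monotone. However, a winner can push the target up by raising her bid, and IC forces her to keep her old price. The remaining bidders may all have much larger critical values, which cannot add up to the amount still owed. An approximate sum is not enough, since any fluctuation can violate RM.

We instead move the payments to high bidders *before* they are numerous enough to change the target. Then no winner can change it. Doing so while the total stays exact requires two devices.

- We cap a small number of bids. This ensures that every price level below the highest one has bidders whom we treat as bidding exactly that price. They supply exact change.
- We use the Local Lemma to choose the other winners. The choice keeps the prices inherited from lower bids below the target at all profiles simultaneously.

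For Theorem 2 we give each demand class a fixed share of the items and tie all classes to one reserve price per item. Dividing the items and using one reserve each cost a logarithmic factor, but the two costs add rather than multiply.

For Theorem 3 we note that any two bidders could lower their valuations so as to compete for one item. RM then forces large revenue whenever both bid high. We deduce that one very high bidder must price out everyone else. Her own payment cannot grow with her bid, so it must already have covered the whole revenue.

## 4 Preliminary

In a *single-parameter environment*, bidder $i\in[n]$ has a private value $v_i\ge0$ for winning. The winners must form a set in a public family of feasible sets. The environment is *downward closed* if subsets of feasible sets are feasible. In MCAII, bidder $i$ has a public demand $d_i\in[k]$ and a public group. A set is feasible if it lies in one group and its demands sum to at most $k$. CAII is the case of one group.

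Throughout, IC means that truthful bidding is a dominant strategy, payments are nonnegative, and a truthful bidder never has negative utility. An absent bidder is identified with a bidder of value zero. Hence RM says that $v\le v'$ implies $\mathrm{Rev}(v)\le\mathrm{Rev}(v')$. The *deterministic PoRM* of a setting is the best worst-case welfare ratio of a deterministic IC and RM mechanism.

We use Chernoff bounds and the following standard facts.

**Fact 1** ([16]). *A deterministic single-parameter mechanism is IC if and only if, for every $i$ and $v_{-i}$, there is a critical value $t\in[0,\infty]$ such that $i$ wins above $t$, loses below $t$, pays $t$ when she wins, and pays nothing otherwise.*

**Fact 2** (Local Lemma, see [2]). *Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but at most $d\ge1$ of the others. If $4pd\le1$, then with positive probability none occurs.*

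## 5 Downward-Closed Environments

In this section we prove Theorem 1. Let $L=\lceil\ln r\rceil$, let $\sigma$ be the smallest power of $16$ that is at least $10^6L^2$, and let $s=16\sigma$. A number is an *admissible size* if it is a power of $16$ in $[\sigma,r]$.

The mechanism rests on the following lemma, proved in Section 5.2.

**Lemma 1 (collection rule).** *Let $g=16^\ell\sigma$ be an admissible size and let $R=g/256$. There is a rule that assigns winners and prices to every vector of levels $a\in\{0,\dots,\ell\}^g$, with the following properties.*

1. *For every $i$ and $a_{-i}$ there is $t\in\{0,\dots,\ell,\infty\}$ such that $i$ wins exactly when $a_i\ge t$. Her price is then $16^t$.*
2. *The winners' prices sum to exactly $R$.*
3. *For $j\le\ell$, if at least $g/16^j$ bidders have level at least $j$, then every winner's price is at least $16^j$.*

### 5.1 The mechanism

**Definition 1.** An *$X$-committee* is a feasible set $G$ of admissible size whose members all bid at least $X/|G|$. The *target* $X(v)$ is the largest $X\in\{16^z:z\in\mathbb Z\}$ for which there is an $X$-committee of size at least $s$. If there is no such $X$, then $X(v)=0$.

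**Definition 2 (mechanism $\mathcal M$).** Let $X=X(v)$. If $X=0$, nobody wins. Otherwise proceed as follows.

1. Start with $G=\emptyset$ and scan the admissible sizes in decreasing order. If some $X$-committee of the current size is disjoint from $G$, replace $G$ by the lexicographically first such committee.
2. For the final $G$, write $g=|G|=16^\ell\sigma$ and $p=X/g$. The level of $i\in G$ is the largest $j\le\ell$ with $v_i\ge16^jp$.
3. Apply the collection rule to the members of $G$, ordered by index, and multiply its prices by $p$.

The winners form a subset of $G$, so the outcome is feasible.

**Observation 1.** *Suppose $v'$ is obtained by changing the bid of one member of the final $G$ to a number at least $p$. Then the scan at $v'$, run with the same $X$, returns the same $G$. Also $X(v')\ge X$.*

*Proof.* For sizes at least $g$, the scan compares bids with thresholds at most $p$. The bidder meets these thresholds in both profiles. For smaller sizes, the scan looks only outside $G$. So the two scans agree. The first committee they select has the largest possible size, which is at least $s$. It shows that $X(v')\ge X$. ∎

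**Lemma 2.** *Mechanism $\mathcal M$ is IC.*

*Proof.* Suppose $i$ wins at $v$ and pays $t$. Then $p\le t\le v_i$. Change her bid to any $v_i'\ge t$. We claim that $X(v')=X$.

If not, Observation 1 gives $X(v')\ge16X$. So at $v'$ there is a $16X$-committee $C$ with $|C|\ge s$. Put $\pi=16X/|C|$. Since $C$ is not a $16X$-committee at $v$, we have $i\in C$ and $v_i<\pi$. Therefore
$$p\le t<\pi\le X/\sigma=16^\ell p,$$
and $\pi=16^jp$ for some $1\le j\le\ell$.

The number $|C|/16=X/\pi=g/16^j$ is an admissible size smaller than $g$. If $C\setminus G$ had that many members, they would form an $X$-committee at $v$, and the scan would have replaced $G$. Hence $|C\cap G|\ge15|C|/16\ge g/16^j$.

Apply the collection rule to the levels of $G$ at $v'$, still measured with the same $p$. All members of $C\cap G$ have level at least $j$. By property 3, every winner pays at least $\pi$. By property 1, bidder $i$ still wins and pays $t<\pi$. This contradiction proves the claim.

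By the claim, Observation 1 and property 1, bidder $i$ wins and pays $t$ for every bid at least $t$. This holds starting from any winning bid, so all her winning bids have the same price $t$. They are exactly the bids in $[t,\infty)$, and Fact 1 applies. ∎

**Lemma 3.** *Mechanism $\mathcal M$ is RM, and $\mathrm{OPT}(v)-\mathrm{OPT}_s(v)\le2^{16}\ln r\cdot\mathrm{Rev}(v)$.*

*Proof.* By property 2, the revenue is exactly $X(v)/256$. Raising bids preserves every committee, so the revenue is monotone.

Let $u_1\ge u_2\ge\cdots$ be the bids in an optimal set. Take $j>s$ with $u_j>0$, and let $g'$ be the largest power of $16$ that is at most $j$. Then $g'\ge s$, and the first $g'$ bidders form an $X'$-committee for every $X'\le g'u_j$. Thus $X(v)\ge g'u_j/16\ge ju_j/256$. It follows that
$$\mathrm{OPT}(v)-\mathrm{OPT}_s(v)\le\sum_{j>s}u_j\le256\,X(v)\ln r.\qquad∎$$

Welfare is at least revenue, so Lemmas 2 and 3 give Theorem 1.

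*Proof of Corollary 1.* The first mechanism is $\mathcal M$. The second is the mechanism of Theorem 1 for the feasible sets of size at most $s$. Its additive loss is at most $\mathrm{OPT}_{s'}$, where $s'=O(\log^2s)=O(\log r)$. The third is a second-price auction with one winner, among the bidders who are feasible alone. If their welfares are $W_1,W_2,W_3$, then
$$\mathrm{OPT}\le2^{16}(\ln r)W_1+2^{16}(\ln s)W_2+s'W_3.\qquad∎$$

### 5.2 Proof of Lemma 1

Let $h=30L$. Since $\ell\le L$, our choice of $\sigma$ gives
$$h\ell+2\le\sigma/2,\qquad 8(\ell+1)\le\sigma. \tag{1}$$
Also, $R=(\sigma/256)16^\ell$ is a multiple of $16^\ell$ and is at least $2\cdot16^\ell$.

We first cap the levels, then choose candidate winners, and finally make the sum exact.

**Definition 3 (capping).** Given $a$, process the bidders in order, with a counter $c$ that starts at zero. Give bidder $i$ the cap $\kappa_i=\lfloor c/h\rfloor$, and set $e_i=\min(a_i,\kappa_i)$. If $e_i=\kappa_i<\ell$, call her *frozen* and increase $c$ by one. Write $e=\mathrm{cap}(a)$, and call any such vector *reduced*.

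At most $h\ell$ bidders are frozen, and all others keep their levels. If some $e_i\ge j$, then exactly $h$ bidders are frozen at each level below $j$. Running the process on $e$ gives the same caps, frozen bidders and output as running it on $a$.

For reduced $e$, let $n_j(e)=|\{i:e_i\ge j\}|$. For $j<e_i$, let $e^{i,j}$ be the result of lowering entry $i$ of $e$ to $j$ and capping again.

**Observation 2.** *Let $e=\mathrm{cap}(a)$, let $j<e_i$, and let $f=e^{i,j}$.*

*(a) Lowering $a_i$ to $j$ and then capping also gives $f$. Moreover $f\le e$, $f_i=j$, and $i$ is not frozen in $f$.*

*(b) For every $t$, we have $n_t(e)-2\le n_t(f)\le n_t(e)$.*

*(c) Given $f$ and $i$, there are fewer than $g$ possibilities for $e$.*

*Proof.* Compare the process on $a$, with counter $c$, to the process on the vector with $a_i$ lowered to $j$, with counter $c'$. They agree before $i$. In the second run $i$ is not frozen, because $j<\kappa_i$. So $c-c'\in\{0,1\}$ just after $i$.

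This relation persists. If the two caps agree, the next bidder is treated identically in both runs. If they differ, then $c=qh$ and $c'=qh-1$ for some $1\le q\le\ell$. A bidder of level below $q-1$ then keeps her level and changes neither counter. Any other bidder becomes the $h$-th frozen bidder of level $q-1$ in the second run. Her output in the first run is $q-1$ or $q$. After her, $c'=qh$ and $c\in\{qh,qh+1\}$.

Thus the caps of the second run never exceed those of the first. Replacing every other entry of $a$ by its capped value therefore does not affect the second run. This proves (a).

Apart from $i$, the outputs differ in at most one position for each $q$, where they are $q$ and $q-1$. This proves (b). These positions are determined by $f$. Hence $e$ is determined by $e_i$ and at most $\ell$ binary choices, which leaves at most $\ell2^\ell<g$ possibilities. ∎

**Weights.** We now decide how to divide the payments among the levels. For reduced $e$ and $j\le\ell$, let $\mu_j(e)$ be the point of $[1/4,1/2]$ closest to
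$$\max_{j\le t\le\ell}\ 16^tn_t(e)/g.$$
Put $\mu_{\ell+1}(e)=1/4$ and $x_j(e)=4(\mu_j(e)-\mu_{j+1}(e))$. Since $\mu_0(e)=1/2$, the weights $x_j(e)$ are nonnegative and sum to one.

If $x_j(e)>0$, the maximum above exceeds $1/4$ and is attained only at $t=j$. In that case
$$n_j(e)>\frac{g}{4\cdot16^j}\ge\frac\sigma4,\qquad n_{j+1}(e)<\frac{n_j(e)}{16}. \tag{2}$$
Define $q_j(e)=0$ if $x_j(e)=0$. Otherwise define
$$q_j(e)=\frac{2R\,x_j(e)}{16^jn_j(e)}\le\frac{x_j(e)}{32}.$$

**Marks.** For every reduced $e$ and every $i$, mark the pair $(e,i)$ independently with probability $q_{e_i}(e)$. Say that $i$ is *blocked* in $e$ if $(e^{i,j},i)$ is marked for some $j<e_i$. Define
$$I(e)=\sum_i\sum_{j<e_i}16^j\,\mathbf 1[(e^{i,j},i)\text{ is marked}],$$
$$N(e)=\sum_i16^{e_i}\,\mathbf 1[(e,i)\text{ is marked and }i\text{ is not blocked in }e].$$
The first sum will bound the prices inherited from lower bids. The second is the amount available from new winners.

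**Lemma 4.** *With positive probability, every reduced $e$ satisfies the following three conditions.*

- *$I(e)\le R$.*
- *$N(e)\ge3R/2$.*
- *Every level with $h$ frozen bidders has at least $15$ frozen bidders who are not blocked.*

*Proof.* Fix $e$ and put $y_j=x_j(e)+8/\sigma$. By (1), $\sum_jy_j\le2$. By Observation 2(b), passing from $e$ to $e^{i,j}$ lowers each $\mu_t$ by an amount between $0$ and $2\cdot16^\ell/g=2/\sigma$. Hence $x_j(e^{i,j})\le y_j$. Each bidder is therefore blocked with probability at most $\sum_jy_j/32\le1/16$.

Let $f=e^{i,j}$ and suppose $x_j(f)>0$. Observation 2(b) and (2) give
$$n_{j+1}(e)\le n_j(f)/16+2\le n_j(f)/8.$$
So $16^jq_j(f)\le Ry_j/(4n_{j+1}(e))$, and this also holds if $x_j(f)=0$. Exactly $n_{j+1}(e)$ bidders have $e_i>j$. Summing gives
$$\mathbb E\,I(e)\le\frac R4\sum_jy_j\le\frac R2.$$

The pairs $(e,i)$ and $(e^{i,j},i)$, over all $i$ and $j<e_i$, are distinct. Their marks are therefore independent. Using (2),
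$$\mathbb E\,N(e)\ge\frac{15}{16}\sum_j\big(n_j(e)-n_{j+1}(e)\big)16^jq_j(e)\ge\Big(\frac{15}{16}\Big)^2\,2R\ge\frac{7R}4.$$

Both $I(e)$ and $N(e)$ are sums of independent terms in $[0,16^\ell]$, and $R/16^\ell=\sigma/256$. By Chernoff bounds, each of the first two conditions fails with probability at most $\exp(-\sigma/(56\cdot256))\le r^{-20}$.

If the third condition fails at a level, at least half of its $h$ frozen bidders are blocked. Different bidders are blocked independently, so this has probability at most $2^h16^{-h/2}\le r^{-20}$. Altogether $e$ fails with probability at most $(\ell+2)r^{-20}\le r^{-19}$.

The failure of $e$ depends on at most $g(\ell+1)\le g^2$ marks. By Observation 2(c), each mark is relevant to at most $g$ reduced vectors. Fact 2 applies with $p=r^{-19}$ and $d=r^3$. ∎

**The rule.** Fix a marking that has positive probability and satisfies Lemma 4. On input $a$, the outcome depends only on $e=\mathrm{cap}(a)$. We define *old* and *new* winners of $e$ by induction on $\sum_ie_i$. We maintain that each new winner is unblocked, and is either marked or frozen.

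1. Bidder $i$ is an old winner of $e$ if she is a new winner of $e^{i,j}$ for some $j<e_i$. She pays $16^j$ for the least such $j$.
2. Let $\tau=\max_ie_i$. At each level below $\tau$, set aside $15$ unblocked frozen bidders.
3. Go through the remaining bidders who are marked and unblocked in $e$, in order. Make each a new winner at price $16^{e_i}$. Stop just before the total price of all winners would exceed $R$.
4. Write the remaining deficit $D$ in base $16$. If its digit at position $j$ is $b$, make $b$ of the set-aside bidders of level $j$ new winners, each at price $16^j$.

We check that these steps can be carried out. By Observation 2(a), an old winner is not frozen in the vector where she is new. She is therefore marked there, and so blocked in $e$. Hence the old winners pay at most $I(e)\le R$, and none is selected again.

Step 2 is possible by Lemma 4. The prices of the set-aside bidders total $16^\tau-1\le R/2$. So the bidders available in step 3 have total price at least $R$. That step therefore ends with $0\le D<16^\tau$, and step 4 brings the total to exactly $R$. This proves property 2.

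For property 1, fix $i$ and $a_{-i}$. The cap $\kappa$ of $i$ does not depend on $a_i$. Let $e^{(j)}$ be the reduced vector when $a_i=j$. All levels $a_i\ge\kappa$ give $e^{(\kappa)}$. For $j'<j\le\kappa$, Observation 2(a) gives $(e^{(j)})^{i,j'}=e^{(j')}$. Let $t$ be the least $j\le\kappa$ for which $i$ is a new winner of $e^{(j)}$, or $\infty$ if there is none. By step 1, she wins exactly when $a_i\ge t$, and she pays $16^t$.

For property 3, suppose at least $g/16^j$ entries of $a$ are at least $j$. Let $f$ be $e$ or any of the vectors $e^{i,j'}$. Since $g/16^j\ge\sigma$, inequality (1) gives
$$n_j(f)\ge g/16^j-h\ell-2\ge g/(2\cdot16^j).$$
Thus $\mu_t(f)=1/2$ for $t\le j$, and $q_t(f)=0$ for $t<j$. None of these vectors has a marked bidder of level below $j$. All prices in steps 1 and 3 are therefore multiples of $16^j$. So is $R$, and hence so is $D$. Step 4 then uses no level below $j$. This completes the proof of Lemma 1. ∎

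## 6 Multi-group Combinatorial Auction with Identical Items

In this section we prove Theorem 2. We describe the mechanism, then establish IC, RM and the welfare ratio, and end with the lower bound.

Let $J=\lceil\log_2k\rceil+1$. The *weight* $w_i$ of bidder $i$ is $d_i$ rounded up to a power of two. She is *large* if $w_i>k/J$, and *small* otherwise. We partition the bidders into *blocks*.

- Each large bidder forms her own block, which has $n_w=1$ slot for her weight $w$.
- The small bidders of each group form one block. It has $n_w=\lfloor k/(Jw)\rfloor$ slots for each weight $w\le k/J$.

For small weights, $k/(2J)\le wn_w\le k/J$. There are at most $J$ weights, so filling the slots of any one block is feasible.

Fix a block $B$ and a reserve $\rho\ge0$. Let $u_w$ be the $(n_w+1)$-th highest bid of weight $w$ in $B$, or zero if there is none. Let $W_B(\rho)$ contain each bidder who is among the $n_w$ highest of her weight $w$, with ties broken by index, and who bids at least $\rho w$. Define
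$$f_B(\rho)=\sum_w\max(\rho w,u_w)\cdot\min\big(n_w,\ |\{i\in B:w_i=w,\ v_i\ge\rho w\}|\big).$$
This is the revenue of separate Vickrey auctions with reserves $\rho w$.

The value $f_B(\rho)$ is nondecreasing in every bid. As a function of $\rho$ it is piecewise linear and left-continuous, and its jumps are downward. It is continuous at zero and vanishes for large $\rho$. It therefore attains a maximum $M_B$.

**Definition 4 (the mechanism).** Fix an order of the blocks. Let $Q_B$ be the set of $\rho\ge0$ such that $f_B(\rho)>M_{B'}$ for every earlier block $B'$ and $f_B(\rho)\ge M_{B'}$ for every later block $B'$. Only the first block $B$ that maximizes $M_B$ has $Q_B\ne\emptyset$. The winners are $\bigcup_{\rho\in Q_B}W_B(\rho)$. With $\rho^*=\inf Q_B$, a winner of weight $w$ pays $\max(\rho^*w,u_w)$.

The sets $W_B(\rho)$ are nested, so the outcome is feasible. Each $f_B$ has $O(n)$ pieces, so the outcome can be computed in polynomial time.

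**Lemma 5.** *The mechanism is IC.*

*Proof.* Suppose $i\in B$ has weight $w$, wins, and pays $P$. Then $P\le v_i$. Her bid does not affect the other blocks.

Consider a bid $b>P$. There is $\rho\in Q_B$ with $\rho w\le\min(b,v_i)$. Changing her bid to $b$ leaves $u_w$ and $f_B(\rho)$ unchanged and keeps her in $W_B(\rho)$. So she still wins.

Now consider a bid $b<P$. If $b<u_w$, she gets no slot. Otherwise $b<\rho^*w$. Lowering her bid can only shrink $Q_B$, so she fails every reserve in it. Thus $P$ is her critical value. ∎

**Lemma 6.** *The mechanism is RM.*

*Proof.* Let $B$ be the winning block. Let $Z$ be the second largest of the block maxima, or zero if there is only one block. If $\rho^*\in Q_B$, the revenue is $f_B(\rho^*)$. Otherwise it is the limit of $f_B(\rho)$ as $\rho$ decreases to $\rho^*$ in $Q_B$. In both cases it lies between $Z$ and $f_B(\rho^*)$.

If $\rho^*>0$, then $f_B(\rho)\le Z$ for all $\rho<\rho^*$. By left-continuity the revenue equals $Z$, and $Z\ge f_B(0)$. If $\rho^*=0$, continuity at zero shows that the revenue equals $f_B(0)$. Every other block has $f_{B'}(0)\le Z$. Hence
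$$\mathrm{Rev}(v)=\max\Big(Z,\ \max_{B'}f_{B'}(0)\Big),$$
where $B'$ ranges over all blocks. This expression is nondecreasing in every bid. ∎

**Lemma 7.** *The PoRM of the mechanism is at most $H_{2k}+4J$.*

*Proof.* Let $M=\max_BM_B$. In the winning block, a reserve attaining $M$ belongs to $Q_B$. So the welfare is at least $M$.

Let $S$ be any feasible set. Its weights sum to at most $2k$. A large bidder $i\in S$ satisfies $v_i\le M\le2JMw_i/k$.

The small bidders of $S$ lie in one block $B$. Sort them by decreasing $v_i/w_i$, and let $y_i$ be their total weight up to and including $i$. At reserve $\rho=v_i/w_i$, either some weight class fills its slots, or every bidder in this prefix gets a slot. Therefore
$$M\ge f_B(\rho)\ge\frac{v_i}{w_i}\min\Big(y_i,\frac k{2J}\Big),\qquad\text{so}\qquad v_i\le M\Big(\frac{w_i}{y_i}+\frac{2Jw_i}k\Big).$$
The weights are integers, so $\sum_iw_i/y_i\le H_{2k}$. Summing over $S$ gives $\sum_{i\in S}v_i\le M(H_{2k}+4J)$. ∎

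**Lemma 8.** *Consider two image bidders of demand $k$ and $k$ text bidders of demand $1$. Every deterministic IC and RM mechanism has welfare ratio $\alpha\ge H_k-4H_k^{1/3}$.*

*Proof.* Let $a=H_k^{1/3}$. We may assume $\alpha<\infty$ and $a^2>4$. Fix $\eta>0$ and set the text bids to zero. We first find image bids that give some revenue $X>0$ and are both at most $(1+\eta)X$.

Let $t_1(y)$ and $t_2(x)$ be the critical values of the image bidders, as functions of each other's bid. They are finite because $\alpha$ is finite. If $t_1(1)\ge1$, use the bids $((1+\eta)t_1(1),1)$. Otherwise choose $x$ with $t_1(1)<x<1$. Bidder 1 wins at $(x,1)$, so $t_2(x)\ge1>x$. In this case use the bids $(x,(1+\eta)t_2(x))$.

Keep these image bids and put $c=(1-3/a^2)X/k$. Draw each text bid independently as $ck/j$, with $j$ uniform in $[k]$. Any fixed price earns at most $c$ in expectation from such a bidder. By Fact 1, the text bidders pay at most $ck$ in expectation.

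Whenever a text bidder wins, both image bidders lose, and RM forces the text bidders to pay at least $X$ in total. Hence, with probability at least $3/a^2$, no text bidder wins.

The sum of the text bids has mean $ckH_k$ and variance at most $2c^2k^2$. By Chebyshev's inequality it is below $ck(H_k-a)$ with probability at most $2/a^2$. So there is a profile with no text winner and with
$$\mathrm{OPT}\ge(1-3/a^2)(H_k-a)X\ge(H_k-4a)X.$$
The welfare there is at most $(1+\eta)X$. Let $\eta$ tend to zero. ∎

Lemmas 5–8 prove Theorem 2.

## 7 Multi-parameter Combinatorial Auctions

In this section we prove Theorem 3. A valuation is now a monotone function on bundles, with value zero on the empty bundle. Profiles are ordered pointwise, and a *winner* is a bidder who receives a nonempty bundle.

Let $\phi$ be the valuation that equals $1$ on every nonempty bundle. We only need the class to contain all nonnegative multiples of $\phi$ and of one more valuation $\gamma$. This $\gamma$ must be nonzero, take values in $\{0,1\}$, and never equal $1$ on two disjoint bundles.

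For unit-demand bidders, let $\gamma$ be the valuation of a bidder who wants only item 1. For CAII with private demands, $\phi$ corresponds to demand $1$ and $\gamma$ to demand $k$.

Fix a deterministic IC and $\beta$-RM mechanism with finite welfare ratio $\alpha$.

**Observation 3.** *If two bidders report $x\phi$ and $y\phi$, the revenue is at least $\min(x,y)/(\alpha\beta)$, whatever the others report.*

*Proof.* Let $z=\min(x,y)>0$. Consider the profile in which the two bidders report $z\gamma$ and all others report zero. One of the two receives value $z$. Let $P$ be her payment.

If she instead has valuation $z'\gamma$ with $z'<z/\alpha$, the welfare guarantee forces her rival to receive value $z$. She then receives value zero, so IC gives $z'-P\le0$. Hence $P\ge z/\alpha$. The original profile dominates the one we considered, and $\beta$-RM applies. ∎

Fix a profile $v$, and let $T$ be the sum of all bidders' values for the grand bundle. Fix two bidders $a$ and $b$, and let the others report as in $v$. Let $t_a(y)$ be the infimum of $a$'s payment over her reports that win when $b$ reports $y\phi$. It is $\infty$ if no report wins. Define $t_b(x)$ symmetrically.

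**Lemma 9.** *Both $t_a(y)$ and $t_b(y)$ tend to infinity as $y\to\infty$.*

*Proof.* Let $a$ report $x\phi$ and $b$ report $y\phi$. Bidder $a$ is indifferent among nonempty bundles. So if she wins, IC implies that she pays exactly $t_a(y)$ and that $t_a(y)\le x$. The same holds for $b$. The others pay at most $T$ in total. By Observation 3,
$$\frac{\min(x,y)}{\alpha\beta}\le T+t_a(y)\,\mathbf 1[t_a(y)\le x]+t_b(x)\,\mathbf 1[t_b(x)\le y], \tag{3}$$
where a term is zero if its indicator is zero.

Taking $x=y\to\infty$ shows that one of the two functions, say $t_b$, has infinite limit superior. Then for each $y$ we can choose $x\ge y$ with $t_b(x)>y$. Inequality (3) gives $t_a(y)\ge y/(\alpha\beta)-T$, so $t_a$ tends to infinity. The same argument with the roles exchanged now applies to $t_b$. ∎

**Lemma 10.** *Every winner at $v$ pays at least $\mathrm{Rev}(v)/\beta$.*

*Proof.* Suppose $b$ wins and pays $P$. Apply Lemma 9 to $b$ and each other bidder. We can choose $y$ so large that $y\phi\ge v_b$ and $t_a(y)>T$ for all $a\ne b$.

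Change $b$'s valuation to $y\phi$. No other bidder can now afford a nonempty bundle, so the others pay nothing. Bidder $b$ pays at most $P$, since her old report would still win at that price. The new revenue is thus at most $P$. By $\beta$-RM it is at least $\mathrm{Rev}(v)/\beta$. ∎

*Proof of Theorem 3.* By Lemma 10, there are at most $\beta$ winners whenever the revenue is positive. Let every bidder report $\phi$. The revenue is positive by Observation 3, so the welfare is at most $\beta$. The optimum is $\min(n,m)$, which gives $\alpha\beta\ge\min(n,m)$.

Conversely, a second-price auction for the grand bundle is IC. Its revenue is the second highest value for that bundle, so it is RM. Any allocation has at most $\min(n,m)$ winners, so its welfare ratio is at most $\min(n,m)$. ∎
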